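\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\mathsf{w}}
\newcommand{\df}{\mathsf{y}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Periodic averaging of fully coupled McKean--Vlasov\\
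FBSDEs with jumps by enlargement of the mark space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the limit of a fully coupled McKean--Vlasov forward--backward SDE with
jumps whose coefficients oscillate in time with period $\eps$ and depend on the tuple
$(X,Y,Z,U)$ and its law. Averaging the coefficients gives the wrong answer. The phase of
the oscillation survives as a new mark of the noise, the integrands become functions of
the phase, and the limit is again a monotone full-tuple system, on a larger mark space.
We assume Lipschitz coefficients that are bounded at the origin and $\frac12$-H\"older in
slow time, expected $G$-monotonicity, and a square-integrable initial state. We then
construct a coupling with $L^2$ error $O(\sqrt\eps\log(1/\eps))$ and show that the power
of $\eps$ is optimal. No smoothness, ellipticity or bound on the jump activity is needed.

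The main step is a path-regularity theorem. Under the same assumptions, the mean-square
modulus of $(Z,U)$ on a grid of mesh $\Delta$ is $O(\Delta\log^2(1/\Delta))$, even when
the jump coefficient depends on $U$ and its law. Consequently the Euler scheme for the
non-oscillating system has strong order $\frac12$, up to a logarithm. The proof follows
the Fitzpatrick function of the decoupling field along shifted trajectories.
\end{abstract}

\section{Introduction}

We determine, with a rate, the limit as $\eps\to0$ of the system
\begin{equation}\label{eq:fast}
\left\{\begin{aligned}
X^\eps_t&=\xi_0+\int_0^t b\bigl(s,\tfrac s\eps,\Theta^\eps_s,\mu^\eps_s\bigr)\dd s
 +\int_0^t\Sigma\bigl(s,\tfrac s\eps,\Theta^\eps_s,\mu^\eps_s\bigr)M^\eps(\dd s),\\
Y^\eps_t&=g\bigl(X^\eps_T,\Law(X^\eps_T)\bigr)
 +\int_t^T f\bigl(s,\tfrac s\eps,\Theta^\eps_s,\mu^\eps_s\bigr)\dd s
 -\int_t^T V^\eps_s\,M^\eps(\dd s),
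\end{aligned}\right.
\end{equation}
whose coefficients have period one in their second argument, the \emph{phase}. The noise
$M^\eps$ consists of a $d$-dimensional Brownian motion and an independent compensated
Poisson measure, with $\sigma$-finite intensity $\nu$ on a countably generated mark space
$E$. We group the Brownian and jump channels as $\Sigma=(\sigma,h)$ and $V=(Z,U)$, and put
\[
\mathcal K^j:=\R^{j\times d}\times L^2(\nu;\R^j),\qquad
\mathcal H:=\R^n\times\R^m\times\mathcal K^m .
\]
The tuple $\Theta^\eps=(X^\eps,Y^\eps,V^\eps)$ takes values in $\mathcal H$, and
$\mu^\eps_t=\Law(\Theta^\eps_t)$.

Feng and Garry~\cite{FG} prove that \eqref{eq:fast} is well posed under expected
$G$-monotonicity. Their estimates do not see the time modulus of the coefficients, so
they are uniform in $\eps$, and it is natural to ask what the solutions converge to. In
their dealer market this asks what remains, over many days, of a daily cycle in order flow
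and routing.

The obstacle is that $V^\eps$ is not a slow variable. It responds instantly to $\Sigma$,
which depends in turn on $V^\eps$ and on its law. Both therefore oscillate with amplitude
of order one inside nonlinear coefficients. The limit retains this oscillation by treating
the phase $\tau\in[0,1)$ as an additional mark. A system with a single mark and a scalar
jump integrand then converges to one whose integrand lies in $L^2(0,1)$ and whose
coefficients read the law of that integrand. Function-valued law dependence, the feature
introduced in~\cite{FG}, thus arises by itself from finite-dimensional models.

The closest averaging result is that of Sheng, Wu and Yin~\cite{SWY}, who study
fast--slow mean-field forward--backward systems under monotonicity conditions. Averaging
of forward equations goes back to Khasminskii~\cite{Kh}, and Delarue~\cite{De}
homogenises non-degenerate Brownian FBSDEs with spatially periodic coefficients. We know
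of no averaging theorem in which an oscillating noise coefficient depends on $Z$, on $U$
or on their law. Representing oscillations by a martingale measure is familiar from
relaxed control~\cite{EM}, and Young measures over laws appear in Djete's work on mean
field games of controls~\cite{Dj}.

Our rate rests on time regularity of the integrands, of the kind proved by
Zhang~\cite{Zh} for decoupled Brownian equations. Reisinger, Stockinger and
Zhang~\cite{RSZ} and Zhou~\cite{Zhou} study coupled Brownian systems. Bouchard and
Elie~\cite{BE} treat decoupled equations with finitely many jumps; they lose an
arbitrarily small power unless the jumps of the flow are invertible. For the present
class, Feng and Garry~\cite[Lemma~5.4]{FG2} show that the modulus tends to zero, and they
assume a rate for it in order to obtain one for the Euler scheme.

We use neither derivatives nor inverses of the flow. Instead we shift the trajectory
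$(X,Y)$ by a small vector and return to the graph of the decoupling field by minimising an
indefinite quadratic form. Monotonicity makes the minimum dissipate in time, which shows
that the integrand at the minimiser is close to the original one. Up to sign, the minimum
is a variant of Fitzpatrick's gap function~\cite{Fi}. Testing at such minima is also the
principle of Bertucci's monotone solutions~\cite{Be}, and averaging over shifts recalls
Krylov's shaking of the coefficients~\cite{Kr}.

Under the Lipschitz, time-H\"older and monotonicity conditions of
Section~\ref{sec:model}, we obtain:
\begin{enumerate}[label=(\roman*)]
\item a well-posed averaged system with the same monotonicity constants
(Theorem~\ref{thm:wp});
\item convergence of the whole tuple at rate $\sqrt\eps\log(1/\eps)$
(Theorem~\ref{thm:avg});
\item path regularity of the integrands, and a rate for the Euler scheme without
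oscillation (Theorem~\ref{thm:reg} and Corollary~\ref{cor:euler});
\item optimality of the powers in the two theorems (Proposition~\ref{prop:sharp}); and
\item a one-mark system whose limit no system of the class with countably many marks
reproduces (Example~\ref{ex:marks}).
\end{enumerate}

Section~\ref{sec:model} defines the averaged system, and Section~\ref{sec:main} collects
the results. Their proofs occupy Section~\ref{sec:proof}. Examples follow in
Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}.

\section{The oscillating and the averaged MV-FBSDEJ}\label{sec:model}

The coefficients $b,\Sigma,f$ are deterministic Borel maps on
$[0,T]\times\R\times\mathcal H\times\mathcal P_2(\mathcal H)$, with values in $\R^n$,
$\mathcal K^n$ and $\R^m$, and are $1$-periodic in the second variable. The terminal
function $g$ maps $\R^n\times\mathcal P_2(\R^n)$ to $\R^m$. All Hilbert norms are written
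$|\cdot|$, the prefix $\delta$ denotes a difference between two inputs, and
$\|\mu\|:=W_2(\mu,\delta_0)$.

\begin{assumption}[Regularity]\label{ass:reg}
The initial state satisfies $\xi_0\in L^2(\F_0;\R^n)$. There is $L$ such that, for
$\psi\in\{b,\Sigma,f\}$ and all arguments, $|\psi(t,\tau,0,\delta_0)|\le L$ and
\begin{align}
|\psi(t,\tau,\theta,\mu)-\psi(t,\tau,\theta',\mu')|
 &\le L\bigl(|\theta-\theta'|+W_2(\mu,\mu')\bigr),\label{eq:lip}\\
|\psi(t,\tau,\theta,\mu)-\psi(t',\tau,\theta,\mu)|
 &\le L|t-t'|^{1/2}\bigl(1+|\theta|+\|\mu\|\bigr).\label{eq:hol}
\end{align}
Moreover $|g(0,\delta_0)|\le L$ and
$|g(x,\rho)-g(x',\rho')|\le L(|x-x'|+W_2(\rho,\rho'))$.
\end{assumption}

\begin{assumption}[Expected $G$-monotonicity]\label{ass:mono}
There are a full-rank $G\in\R^{m\times n}$ and $\alpha,\beta_1,\beta_2\ge0$ with the
following property. For all $(t,\tau)$ and all square-integrable tuples $\Theta,\Theta'$
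on any probability space, with each coefficient evaluated at its input and the law of
that input,
\begin{equation}\label{eq:mono}
\begin{gathered}
\E\bigl[\ip{G\delta b}{\delta Y}+\ip{G\delta\Sigma}{\delta V}-\ip{\delta f}{G\delta X}\bigr]
\le-\beta_1\E\bigl[|G^\top\delta Y|^2+|G^\top\delta V|^2\bigr]-\beta_2\E|G\delta X|^2,\\
\E\ip{\delta g}{G\delta X}\ge\alpha\,\E|G\delta X|^2 .
\end{gathered}
\end{equation}
At least one of the following holds:
\[
\text{(A)}\quad n\ge m,\ \beta_1>0;\qquad\qquad
\text{(B)}\quad m\ge n,\ \alpha,\beta_2>0 .
\]
\end{assumption}

\begin{remark}[Comparison of hypotheses]
Assumption~\ref{ass:mono} is the monotonicity condition of~\cite{FG}, imposed at each
phase. No continuity in the phase is required. In~\cite{FG} the Lipschitz bound is asked
only at pairs $(\Theta,\Law(\Theta))$, but this is no more general than \eqref{eq:lip}.
Indeed, applied to independent finitely valued tuples, it gives \eqref{eq:lip} on the
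dense set of $(\theta,\mu)$ such that $\mu$ has finite support and charges $\theta$. By
approximation with finitely valued tuples, the continuous extension from that set agrees
a.s.\ with $\psi$ at every pair $(\Theta,\Law(\Theta))$.
\end{remark}

\paragraph{The phase-marked noise.}
Let $I=[0,1)$. Let $W$ be an $\R^d$-valued white noise on $[0,T]\times I$, and let $N$ be
an independent Poisson measure on $[0,T]\times I\times E$ with intensity
$\dd t\,\dd\tau\,\nu(\dd e)$. Write $M=(W,\widetilde N)$, and let $(\F_t)$ be the augmented
filtration generated by $M$ and an independent $\F_0$. Integrands for $M$ are predictable
processes with values in
\[
\KK^j:=L^2(I;\mathcal K^j).
\]
The white noise amounts to countably many independent Brownian motions, so the It\^o
isometry and the predictable representation property hold as usual. Integrands defined
$\dd t\otimes\mathbb P$-a.e.\ are read through predictable versions, and left limits are
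suppressed.

For $\theta=(x,y,v)\in\mathbb H:=\R^n\times\R^m\times\KK^m$ put
$\theta(\tau):=(x,y,v(\tau))$. For Borel families $\mu=(\mu(\tau))_{\tau\in I}$ of laws on
$\mathcal H$ put
\[
\WW(\mu,\mu')^2:=\int_IW_2(\mu(\tau),\mu'(\tau))^2\,\dd\tau,\qquad
\|\mu\|:=\WW(\mu,\delta_0).
\]
We average the drifts and leave the noise coefficient unaveraged:
\[
\begin{aligned}
\bar\psi(t,\theta,\mu)&:=\int_I\psi(t,\tau,\theta(\tau),\mu(\tau))\,\dd\tau,
 \qquad\psi\in\{b,f\},\\
\bar\Sigma(t,\theta,\mu)(\tau)&:=\Sigma(t,\tau,\theta(\tau),\mu(\tau)).
\end{aligned}
\]

\begin{definition}[Averaged system]
The averaged system, for an $\mathbb H$-valued process $\Theta=(X,Y,V)$, is
\begin{equation}\label{eq:avg}
\left\{\begin{aligned}
X_t&=\xi_0+\int_0^t\bar b(s,\Theta_s,\mu_s)\,\dd s
 +\int_0^t\bar\Sigma(s,\Theta_s,\mu_s)\,\dd M_s,\\
Y_t&=g(X_T,\Law(X_T))+\int_t^T\bar f(s,\Theta_s,\mu_s)\,\dd s-\int_t^TV_s\,\dd M_s,
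\end{aligned}\right.
\end{equation}
where $\mu_t(\tau):=\Law(\Theta_t(\tau))$, taken jointly Borel in $(t,\tau)$. A solution
has c\`adl\`ag adapted $P:=(X,Y)$, predictable $V$, and
\[
\|\Theta\|^2:=\E\sup_t|P_t|^2+\E\int_0^T|V_t|^2\,\dd t<\infty .
\]
\end{definition}

\begin{remark}[Non-oscillating systems]\label{rem:one}
If the coefficients do not depend on the phase, $I$ may be replaced by a single point.
Then \eqref{eq:avg} is the system of~\cite{FG}. Theorem~\ref{thm:reg} and its proof apply
to that case unchanged.
\end{remark}

\section{Main results}\label{sec:main}

Assumptions~\ref{ass:reg} and~\ref{ass:mono} are in force from now on. Positive constants
$C,c$ may change between occurrences. They depend only on
$T,L,G,\alpha,\beta_1,\beta_2,n,m$ and $\E|\xi_0|^2$, and in particular not on $d$, $E$ or
$\nu$.

\begin{theorem}[The averaged system]\label{thm:wp}
The coefficients $\bar b,\bar\Sigma,\bar f$ are bounded at the origin and satisfy
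\eqref{eq:lip} and \eqref{eq:hol} on $\mathbb H$, with $\WW$ for $W_2$ and $C$ for $L$.
They satisfy \eqref{eq:mono} with the same $G,\alpha,\beta_1,\beta_2$. The system
\eqref{eq:avg} has a unique solution.
\end{theorem}

The family $\mu_t$ is determined by the law of $\Theta_t$ on $\mathbb H$, and $\WW$ is at
most the Wasserstein distance between such laws. Hence \eqref{eq:avg} is a full-tuple
system with marks $I\times E$ and a cylindrical Brownian motion.

\paragraph{The coupling.}
Given $\eps$, let $T_\eps:=\eps\lfloor T/\eps\rfloor$. Within each complete period,
exchange time and phase:
\begin{equation}\label{eq:swap}
(j\eps+\eps\tau',\ \tau)\ \longmapsto\ (j\eps+\eps\tau,\ \tau'),\qquad\tau,\tau'\in I .
\end{equation}
Extend this map by the identity after $T_\eps$. It is a measure-preserving involution of
$[0,T]\times I$, so the image $M'$ of $M$ is again a phase-marked noise. We drive
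\eqref{eq:fast} by $M^\eps(\dd t):=M'(\dd t,I)$, an ordinary Brownian--Poisson noise.

\begin{theorem}[Averaging]\label{thm:avg}
For $0<\eps\le\min\{\frac12,T\}$, the solutions of \eqref{eq:fast} and \eqref{eq:avg}
satisfy
\begin{multline*}
\sup_{t\le T}\E\bigl[|X^\eps_t-X_t|^2+|Y^\eps_t-Y_t|^2\bigr]
+\E\int_0^{T_\eps}\!\!\int_I
\bigl|V^\eps_{\eps\lfloor t/\eps\rfloor+\eps\tau}-V_t(\tau)\bigr|^2\dd\tau\,\dd t\\
\le C\eps\log^2(1/\eps).
\end{multline*}
\end{theorem}
\noindent The proof is in Section~\ref{sub:avg}. It uses the next theorem, for which we
fix a mesh $\Delta>0$ and write
\[
t_j:=j\Delta,\qquad J:=\lfloor T/\Delta\rfloor,\qquad I_j:=(t_j,t_{j+1}],
\]
\[
\bar V_j:=\frac1\Delta\E\Bigl[\int_{I_j}V_t\,\dd t\Bigm|\F_{t_j}\Bigr],\qquad
\mathfrak R(\Delta):=\sum_{j=0}^{J-1}\E\int_{I_j}|V_t-\bar V_j|^2\,\dd t .
\]

\begin{theorem}[Path regularity]\label{thm:reg}
For $0<\Delta\le\min\{\frac12,T\}$, the solution of \eqref{eq:avg} satisfies
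\[
\mathfrak R(\Delta)\le C\Delta\log^2(1/\Delta).
\]
Also $\E|P_t-P_s|^2\le C|t-s|$ for all $s,t\in[0,T]$.
\end{theorem}
\noindent The proof is completed in Section~\ref{sub:reg}.

\begin{corollary}[Euler scheme]\label{cor:euler}
Suppose that the coefficients do not depend on the phase. Let $(X^\pi,Y^\pi,V^\pi)$ be the
Euler solution of \cite[(3.1)--(3.2)]{FG2} with mesh $\Delta=T/J$. For all sufficiently
large $J$,
\[
\max_{j\le J}\E\bigl[|X^\pi_j-X_{t_j}|^2+|Y^\pi_j-Y_{t_j}|^2\bigr]
+\sum_{j<J}\E\int_{I_j}|V^\pi_j-V_t|^2\,\dd t=O\bigl(\Delta\log^2(1/\Delta)\bigr).
\]
\end{corollary}
\begin{proof}
Under the Lipschitz and monotonicity conditions, \cite[Proposition~5.5]{FG2} bounds the
left-hand side, with $\bar V_j$ in place of $V_t$, on sufficiently fine grids. The bound is
a constant times
\[
\omega(\Delta)^2+\sup_{|t-s|\le\Delta}\E|P_t-P_s|^2+\mathfrak R(\Delta),
\]
where $\omega$ is the growth-weighted time modulus of the coefficients. By \eqref{eq:hol},
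$\omega(\Delta)\le L\Delta^{1/2}$. Apply Theorem~\ref{thm:reg}.
\end{proof}

\begin{proposition}[Optimality of the powers]\label{prop:sharp}
Let $n=m=d=1$ and $G=1$, and let $E$ be one point of mass one. Each of the following
occurs for a system satisfying both assumptions, with deterministic $\xi_0$.
\begin{enumerate}[label=(\roman*)]
\item $Y^\eps_0-Y_0\ge\frac14\sqrt\eps$ whenever $T/\eps\in\mathbb N+\frac12$.
\item $\mathfrak R(\Delta)\ge c\Delta$ for all $\Delta\le T$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\rho_*$ be the Poisson law of mean $T/2$. Take $\xi_0=0$ and, for $\tau\in I$,
\[
b=h=\mathbf 1_{[0,1/2)}(\tau),\qquad\sigma=0,\qquad f=x,\qquad
g=x+\tfrac12W_2(\rho,\rho_*).
\]
Then \eqref{eq:mono} holds with $\beta_1=0$, $\beta_2=1$ and $\alpha=\frac12$. The variable
$X_t$ is Poisson with mean $t/2$. The variable $X^\eps_t$ is Poisson with mean at least
$t/2$, and its mean at $T$ is $T/2+\eps/4$. For integer-valued laws $W_2^2\ge W_1$, and
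$W_1$ dominates the difference of the means. Taking expectations in the backward equations
gives
\[
Y^\eps_0-Y_0\ge\tfrac12W_2(\Law(X^\eps_T),\rho_*)\ge\tfrac14\sqrt\eps .
\]

(ii) Take $\xi_0=1$, $b=-y$, $\sigma=-z$, $h=x-u$, $f=\frac12x+u$ and $g=x$. Then
\eqref{eq:mono} holds with $\alpha=\beta_1=1$ and $\beta_2=\frac12$. The solution is $Y=X$,
$Z=0$, $U=\frac12X_-$, where $\dd X=-X\,\dd t+\frac12X_-\,\dd\widetilde N$. Hence
$\E\,\mathrm{Var}(U_t\mid\F_{t_j})\ge c(t-t_j)$ on $I_j$. Integrate and sum over $j$.
\end{proof}

\section{Proof of the averaging theorem}\label{sec:proof}

Stability (Lemma~\ref{lem:stab}) yields a decoupling field (Lemma~\ref{lem:local}) and a
quadratic form adapted to its graph (Lemma~\ref{lem:cone}). These give the shift estimate
(Lemma~\ref{lem:shift}). Summing that estimate over dyadic scales (Lemma~\ref{lem:inc})
proves Theorem~\ref{thm:reg}, and the exchange \eqref{eq:swap} converts it into
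Theorem~\ref{thm:avg}. We use throughout the weight
\[
\wt(p):=(1+|p|^2)^{1/2},
\]
which is $1$-Lipschitz.

\subsection{Stability}

Call a system of the form \eqref{eq:avg} \emph{admissible} if its coefficients are Borel,
bounded at the origin, Lipschitz and monotone in the sense of Theorem~\ref{thm:wp}. No time
regularity is required. We consider it on $[s,T]$, with $X_s=\xi\in L^2(\F_s)$ and with a
square-integrable forcing $q=(q^b,q^\Sigma,q^f,q^g)$ added to the coefficients. The first
three entries of $q$ are predictable. The next lemma is
\cite[Lemmas~4.2--4.4]{FG}, which uses the continuation method of~\cite{PW}. We recall the
argument because our Brownian motion is cylindrical.

\begin{lemma}[Stability]\label{lem:stab}
A forced admissible system has a unique solution. Two solutions satisfy
$\|\delta\Theta\|^2\le C\mathcal E$, where
\[
\mathcal E:=\E|\delta\xi|^2+\E|\delta q^g|^2
+\E\int_s^T\bigl(|\delta q^b|^2+|\delta q^\Sigma|^2+|\delta q^f|^2\bigr)\dd t .
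\]
\end{lemma}
\begin{proof}
The Lipschitz bounds, the isometry, Doob's inequality and Gr\"onwall's lemma give the usual
forward and backward estimates
\begin{align}
\E\sup_t|\delta X_t|^2
 &\le C\mathcal E+C\E\int_s^T\bigl(|\delta Y|^2+|\delta V|^2\bigr)\dd t,\label{eq:F}\\
\E\sup_t|\delta Y_t|^2+\E\int_s^T|\delta V|^2\dd t
 &\le C\mathcal E+C\E|\delta X_T|^2+C\E\int_s^T|\delta X|^2\dd t.\label{eq:B}
\end{align}
The initial difference $\delta\xi$ does not contribute to $\mathcal E$ in \eqref{eq:B}.
The product rule for $\ip{G\delta X}{\delta Y}$ and \eqref{eq:mono} give
\begin{multline}\label{eq:E}
\alpha\E|G\delta X_T|^2+\E\int_s^T\Bigl(\beta_1|G^\top\delta Y|^2
+\beta_1|G^\top\delta V|^2+\beta_2|G\delta X|^2\Bigr)\dd t\\
\le\E\ip{G\delta X_s}{\delta Y_s}+C\sqrt{\mathcal E}\,\|\delta\Theta\|,
\end{multline}
and the last term is absent if $\delta q=0$. In case (A), $G^\top$ is injective; insert
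\eqref{eq:E} in \eqref{eq:F} and the result in \eqref{eq:B}. In case (B), $G$ is injective;
use the opposite order. Either way
$\|\delta\Theta\|^2\le C(\mathcal E+\sqrt{\mathcal E}\|\delta\Theta\|)$, which gives the
estimate.

For existence, multiply all coefficients by $\lambda\in(0,1]$. By predictable
representation, the Picard map is a contraction for $\lambda\le\lambda_*$, where
$\lambda_*>0$ does not depend on $q$. The estimate above holds uniformly for
$\lambda\in[\lambda_*,1]$. Treating an increase of $\lambda$ as a forcing therefore gives a
contraction whenever the increase is below a fixed size. Finitely many such steps reach
$\lambda=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
Integrate the inequalities of the two assumptions over $\tau\in I$, and apply
Lemma~\ref{lem:stab}.
\end{proof}

Two consequences will be used for unforced systems. Comparison with the zero tuple gives
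$\|\Theta\|^2\le C(1+\E|\xi|^2)$. Also, the solution is adapted to the filtration generated
by $\xi$ and the noise after time $s$: solve the system in that filtration and use
uniqueness.

\subsection{The decoupling field}

Let $\Theta$ solve \eqref{eq:avg}. The \emph{frozen system} is obtained by fixing the
measure arguments at $\mu_t$ and $\Law(X_T)$. Note that $\Theta$ solves it. Write
$\Theta^{s,x}$ for its solution from $X_s=x$, and set
\[
\df(s,x):=Y^{s,x}_s,\qquad\Gamma_s(x):=(x,\df(s,x)).
\]

\begin{lemma}[Local estimates]\label{lem:local}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item We have $\|\mu_t\|\le C$ for a.e.\ $t$, and $\E|P_t-P_s|^2\le C|t-s|$. For
$0<\ell<T$,
\[
\int_0^{T-\ell}\WW(\mu_{t+\ell},\mu_t)^2\,\dd t\le C\ell .
\]
\item The frozen system is admissible, and it satisfies \eqref{eq:mono} pointwise. The
field $\df$ is deterministic, $|\df(s,0)|\le C$, and
\[
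|\df(s,x)-\df(s',x')|\le C\bigl(|x-x'|+|s-s'|^{1/2}\wt(x)\bigr).
\]
\item Every frozen solution defined on $[s,T]$ satisfies $P_s=\Gamma_s(X_s)$ and, for
$s+\ell\le T$,
\begin{equation}\label{eq:cond}
\E\Bigl[\sup_{s\le t\le s+\ell}|P_t-P_s|^2+\int_s^{s+\ell}|V_t|^2\,\dd t\Bigm|\F_s\Bigr]
\le C\ell\,\wt(P_s)^2 .
\end{equation}
Moreover $|V_t|\le C\wt(P_t)$, $\dd t\otimes\mathbb P$-a.e.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1 (waiting).} Consider any admissible system and $\xi\in L^2(\F_s)$. Let
$\Theta^1$ start from $\xi$ at time $s$, and let $\Theta^2$ start from $\xi$ at time
$s+\ell$. Then $Y^2_{s+\ell}$ is $\sigma(\xi)$-measurable. Extend $\Theta^2$ to
$[s,s+\ell]$ by the constant $(\xi,Y^2_{s+\ell},0)$. The extension solves the system with a
forcing supported on $[s,s+\ell]$, of squared norm at most $C\ell(1+\E|\xi|^2)$. By
Lemma~\ref{lem:stab},
\begin{equation}\label{eq:wait}
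\E\sup_{s\le t\le s+\ell}\bigl|P^1_t-(\xi,Y^2_{s+\ell})\bigr|^2
+\E\int_s^{s+\ell}|V^1_t|^2\,\dd t\le C\ell(1+\E|\xi|^2).
\end{equation}
Taking the averaged system and $\xi=X_s$ gives the first two claims of (i). We change
$\mu$ on a null set of times so that $\|\mu_t\|\le C$ everywhere.

\emph{Step 2 (delay).} Let $(\Theta^*_t)_{\ell\le t\le T}$ be the copy of
$(\Theta_{t-\ell})_{\ell\le t\le T}$ built from $\xi_0$ and the noise after time $\ell$. By
\eqref{eq:hol} it solves \eqref{eq:avg} on $[\ell,T]$ with an interior forcing of squared
norm at most $C\ell$. By Step~1, its terminal defect and
$X^*_\ell-X_\ell=\xi_0-X_\ell$ obey the same bound. Hence
$\E\int_\ell^T|\Theta^*_t-\Theta_t|^2\dd t\le C\ell$, which completes (i).

\emph{Step 3 (freezing).} Fix $t,\tau$, points $\theta,\theta'\in\mathcal H$, and a law
$\mu$ on $\mathcal H$. Take a tuple with law $\mu$ and an independent event of probability
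$\eta$. On that event replace the tuple by $\theta$, and then by $\theta'$, and apply
\eqref{eq:mono} to the resulting pair. Every term vanishes off the event, and both laws tend
to $\mu$ as $\eta\to0$. Dividing by $\eta$ and letting $\eta\to0$ gives the first
inequality of \eqref{eq:mono} at $(\theta,\mu),(\theta',\mu)$, without expectations. The
same argument applies to $g$. Integration in $\tau$, together with (i), shows that the
frozen system is admissible.

The solution $\Theta^{s,x}$ is adapted to the noise after time $s$, so $\df$ is
deterministic. Lemma~\ref{lem:stab} and \eqref{eq:wait} with $\xi=x$ give the bounds in
(ii), and give \eqref{eq:cond} for $\Theta^{s,x}$. For a countably valued $\xi$, the frozen
solution from $\xi$ is $\sum_x\mathbf 1_{\{\xi=x\}}\Theta^{s,x}$. General $\xi$ follow by
$L^2$-continuity. This proves $P_s=\Gamma_s(X_s)$ and \eqref{eq:cond}. Finally, divide
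\eqref{eq:cond} by $\ell$ and apply Lebesgue differentiation to
$t\mapsto|V_t|^2\in L^1(\Omega)$.
\end{proof}

For a small $\gamma>0$ define
\[
Q(x,y):=\begin{cases}\ip{Gx}{y}+\gamma|x|^2&\text{if (A) holds},\\
\ip{Gx}{y}-\gamma|y|^2&\text{otherwise}.\end{cases}
\]
The same formula defines $Q$ on $\KK^n\times\KK^m$.

\begin{lemma}[Two signs of the quadratic form]\label{lem:cone}
One can choose $\gamma$ so that, for all $t$, $x,x'$ and
$\theta=(p,v),\theta'=(p',v')\in\mathbb H$,
\begin{align}
Q\bigl(\Gamma_t(x)-\Gamma_t(x')\bigr)&\ge c|x-x'|^2,\label{eq:pos}\\
Q\bigl(\bar\Sigma(t,\theta,\mu_t)-\bar\Sigma(t,\theta',\mu_t),\ v-v'\bigr)
&\le-c|v-v'|^2+C|p-p'|^2.\label{eq:neg}
\end{align}
\end{lemma}
\begin{proof}
Apply \eqref{eq:E} to $\Theta^{t,x}$ and $\Theta^{t,x'}$. It gives
$\ip{G\delta x}{\delta\df}\ge0$, which proves \eqref{eq:pos} in case (A). In case (B), use
$\delta x=\E[\delta X_T-\int_t^T\delta\bar b\,\dd s]$, then \eqref{eq:B} and \eqref{eq:E}:
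\[
|\delta x|^2\le C\E|\delta X_T|^2+C\E\int_t^T|\delta X|^2\,\dd s
\le C\ip{G\delta x}{\delta\df}.
\]
As $\df$ is Lipschitz in $x$, \eqref{eq:pos} follows for small $\gamma$.

Pointwise monotonicity and the Lipschitz bounds for $\bar b,\bar f$ give
\[
\ip{G\delta\bar\Sigma}{\delta v}\le-\beta_1|G^\top\delta v|^2+C|\delta p|\,|\delta\theta|.
\]
In case (A), the first term on the right is at most $-c|\delta v|^2$, and
$\gamma|\delta\bar\Sigma|^2\le C\gamma|\delta\theta|^2$ is absorbed for small $\gamma$. In
case (B), $Q$ itself supplies $-\gamma|\delta v|^2$. Young's inequality gives
\eqref{eq:neg}.
\end{proof}

\subsection{The shift estimate}

Fix $0<\Delta\le\min\{1,T\}$ and let $D:=n+m$. Write $P_j:=P_{t_j}$ and
$\mathcal G_j:=\F_{t_j}$ for $0\le j\le J$. Extend both sequences to $j\in\mathbb Z$ by
their first and last values, and put $\bar V_j:=0$ for $j\notin\{0,\dots,J-1\}$.

\begin{lemma}[Shift estimate]\label{lem:shift}
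There are deterministic Borel maps $\phi_j:\R^D\to\KK^m$, vanishing for
$j\notin\{0,\dots,J-1\}$, such that $|\phi_j(p)|\le C\wt(p)$ and
\begin{equation}\label{eq:shift}
\Delta\sum_{j\in\mathbb Z}\E\bigl|\bar V_j-\phi_{j+i}\bigl(P_j+\wt(P_j)a\bigr)\bigr|^2
\le C\bigl(|a|^2+(|i|+1)\Delta\bigr)
\end{equation}
for all $i\in\mathbb Z$ and all $a\in\R^D$ with $|a|\le1$.
\end{lemma}
\begin{proof}
\emph{Step 1 (contact points).} Define
\[
F_t(p):=\inf_{x\in\R^n}Q(\Gamma_t(x)-p).
\]
Let $x_0$ be arbitrary and put $d_0:=|\Gamma_t(x_0)-p|$. Expanding $Q$, and using
\eqref{eq:pos} and the Lipschitz property of $\Gamma_t$, gives
\[
Q(\Gamma_t(x)-p)\ge c|x-x_0|^2-Cd_0^2 .
\]
The value at $x=x_0$ is at most $Cd_0^2$. Therefore
\begin{equation}\label{eq:contact}
|F_t(p)|\le Cd_0^2,\qquad|\Gamma_t(x)-p|^2\le C(d_0^2+\Delta^2),
\end{equation}
the second bound holding for every $x$ with $Q(\Gamma_t(x)-p)\le F_t(p)+\Delta^2$. Let
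$\pi_j(p)$ be the first such $x$, for $t=t_j$, in an enumeration of $\mathbb Q^n$. This map
is Borel and countably valued. Taking $x_0=0$ shows $|\pi_j(p)|\le C\wt(p)$. For
$0\le j<J$ set
\[
\phi_j(p):=\frac1\Delta\int_{I_j}\E\,V_t^{t_j,\pi_j(p)}\,\dd t .
\]
The growth bound follows from \eqref{eq:cond}.

At most $2|i|$ indices have exactly one of $j,j+i$ in $\{0,\dots,J-1\}$. Together they
contribute at most $C|i|\Delta$ to \eqref{eq:shift}. It remains to treat the interval
$j_0\le j<j_1$ on which both indices lie in that set.

\emph{Step 2 (the shifted path).} Put
\[
\ell:=i\Delta,\qquad\varrho^2:=|a|^2+|\ell|+\Delta,\qquad R_t:=P_t+\wt(P_t)a .
\]
By Lemma~\ref{lem:local}, the drift and the martingale integrand of $P$ have norms at most
$C\wt(P_t)$. We also have $|\nabla\wt|\le1$, $0\le\nabla^2\wt\le\mathrm{Id}/\wt$, and
\[
0\le\wt(p+z)-\wt(p)-\ip{\nabla\wt(p)}{z}\le\frac{|z|^2}{2\wt(p)} .
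\]
It\^o's formula thus shows that the drift and the martingale integrand of $\wt(P)$ are also
bounded by $C\wt(P_t)$.

For $t\in[t_j,t_{j+1}]$, let $\Theta^j_t$ be the copy of $\Theta^{t_j+\ell,x}_{t+\ell}$
driven by the noise on $I_j$ instead of $I_{j+i}$, evaluated at $x=\pi_{j+i}(R_{t_j})$. It
solves the frozen dynamics with coefficients $\bar\psi(t+\ell,\cdot,\mu_{t+\ell})$. Set
\[
H^j_t:=P^j_t-R_t,\qquad\Phi_j:=F_{t_j+\ell}(R_{t_j}).
\]
The process $P^j$ starts at an almost minimising point and ends on the graph of
$\df(t_{j+1}+\ell,\cdot)$. Hence
\begin{equation}\label{eq:ends}
Q(H^j_{t_j})\le\Phi_j+\Delta^2,\qquad Q(H^j_{t_{j+1}})\ge\Phi_{j+1}.
\end{equation}
Use \eqref{eq:contact} with $x_0=X_{t_j}$. By Lemma~\ref{lem:local}(ii),
$d_0\le C\varrho\,\wt(P_j)$. Together with \eqref{eq:cond}, this gives
\begin{equation}\label{eq:small}
\max_{j_0\le j\le j_1}\E|\Phi_j|\le C\varrho^2,\qquad
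\E|H^j_t|^2+\E|P^j_t-P_t|^2\le C\varrho^2\quad(t\in I_j).
\end{equation}

\emph{Step 3 (telescoping).} Let $\delta\bar\psi$ be the difference of
$\bar\psi(t+\ell,\cdot,\mu_{t+\ell})$ between $\Theta^j_t$ and $\Theta_t$. The drift of
$H^j$ is $(\delta\bar b,-\delta\bar f)$ plus a remainder. Its martingale integrand is
$(\delta\bar\Sigma,V^j-V)$ plus a remainder. By \eqref{eq:hol} and Step~2, both remainders
are bounded by
\[
\mathfrak e_t:=C\bigl(\varrho\,\wt(P_t)+\WW(\mu_{t+\ell},\mu_t)\bigr).
\]
Lemma~\ref{lem:local}(i) gives
$\E\int_{t_{j_0}}^{t_{j_1}}\mathfrak e_t^2\,\dd t\le C\varrho^2$. Apply It\^o's formula to
the quadratic form $Q$. Its second-order term is $Q$ of the martingale integrand, so
\eqref{eq:neg} and Young's inequality yield
\begin{multline*}
\E Q(H^j_{t_{j+1}})-\E Q(H^j_{t_j})\\
\le\E\int_{I_j}\Bigl(-c|V^j_t-V_t|^2
+C\bigl(|H^j_t|^2+|P^j_t-P_t|^2+\mathfrak e_t^2\bigr)\Bigr)\dd t .
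\end{multline*}
Sum over $j$, using \eqref{eq:ends} and \eqref{eq:small}:
\[
c\sum_{j=j_0}^{j_1-1}\E\int_{I_j}|V^j_t-V_t|^2\,\dd t
\le\E\Phi_{j_0}-\E\Phi_{j_1}+J\Delta^2+C\varrho^2\le C\varrho^2 .
\]
Finally,
$\Delta^{-1}\E[\int_{I_j}V^j_t\,\dd t\mid\mathcal G_j]=\phi_{j+i}(R_{t_j})$. Jensen's
inequality gives \eqref{eq:shift}.
\end{proof}

\subsection{Summation over scales}

We now smooth $\phi$ at each dyadic scale. The delicate case is a jump longer than the
scale, which might land where $\phi$ oscillates. After such a jump the process stays near
the landing point with probability at least one half, and \eqref{eq:shift} limits how often
it can stay near points of large oscillation.

\begin{lemma}[One-step increments]\label{lem:inc}
For $0<\Delta\le\min\{\frac12,T\}$,
\[
\Delta\sum_{j\in\mathbb Z}\E|\bar V_{j+1}-\bar V_j|^2\le C\Delta\log^2(1/\Delta).
\]
\end{lemma}
\begin{proof}
Since $\E|\bar V_j|^2\le C$, we may assume $\Delta\le2^{-8}$. For a random sequence $A$
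write
\[
|\!|\!|A|\!|\!|^2:=\Delta\sum_j\E|A_j|^2,\qquad(\partial A)_j:=A_{j+1}-A_j .
\]
By \eqref{eq:cond} there is $C_0\ge1$ such that
\begin{equation}\label{eq:move}
\E\bigl[|P_k-P_j|^2\bigm|\mathcal G_j\bigr]\le C_0(k-j)\Delta\,\wt(P_j)^2,\qquad k\ge j .
\end{equation}

\emph{Step 1 (smoothing).} Let $\lambda$ be the product of counting and Lebesgue measure on
$\mathbb Z\times\R^D$, and regard $\phi$ as a function on this space. Fix a smooth
probability density $\chi$ supported in the unit ball. For $\sqrt\Delta\le r\le\frac18$ put
$K_r:=\lceil r^2/\Delta\rceil$ and
\[
\kappa^r_{j,p}(k,z):=\frac{\mathbf 1_{\{0\le k-j<K_r\}}}{K_r\,(r\wt(p))^D}\,
\chi\Bigl(\frac{z-p}{r\wt(p)}\Bigr),\qquad
V^r_j:=\int\phi\,\kappa^r_{j,P_j}\,\dd\lambda .
\]
Jensen's inequality and \eqref{eq:shift} give
\begin{equation}\label{eq:approx}
|\!|\!|\bar V-V^r|\!|\!|\le Cr .
\end{equation}

Now fix $r\in[\sqrt\Delta,\frac1{16}]$. Let $S_k$ be the set of $(k',z)$ with
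$|k'-k|\le5K_r$ and $|z-P_k|\le5r\wt(P_k)$, and define
\[
e_k^2:=\frac1{\lambda(S_k)}\int_{S_k}|\phi-\bar V_k|^2\,\dd\lambda .
\]
This variable is $\mathcal G_k$-measurable. Averaging \eqref{eq:shift} over $|i|\le5K_r$
and $|a|\le5r$ gives
\begin{equation}\label{eq:osc}
|\!|\!|e|\!|\!|^2\le Cr^2 .
\end{equation}
Let $r'\in\{r,2r\}$, $|j-k|\le K_r$ and $|p-P_k|\le2r\wt(P_k)$. Then $\kappa^{r'}_{j,p}$ is
supported in $S_k$, and
\begin{equation}\label{eq:kern}
\kappa^{r'}_{j,p}\le\frac C{\lambda(S_k)},\qquad
|\nabla_p\kappa^{r'}_{j,p}|\le\frac C{r\wt(P_k)\lambda(S_k)} .
\end{equation}
The kernels have mass one, so a constant may be subtracted from $\phi$ in any difference of
two of them. For $A_j:=V^r_j-V^{2r}_j$ we obtain
\begin{equation}\label{eq:near}
|A_j|\le Ce_k\qquad\text{if }|j-k|\le K_r\text{ and }|P_j-P_k|\le2r\wt(P_k).
\end{equation}

\emph{Step 2 (short moves).} Put
\[
\eta_{j+1}:=\min\Bigl\{1,\frac{|P_{j+1}-P_j|^2}{r^2\wt(P_j)^2}\Bigr\},\qquad
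\text{so that}\quad\E[\eta_{j+1}\mid\mathcal G_j]\le\frac{C_0\Delta}{r^2}.
\]
Suppose $\eta_{j+1}<1$. Increasing $j$ by one changes the kernel on only two time slices,
so \eqref{eq:kern} gives
\[
\int\bigl|\kappa^{r'}_{j+1,P_{j+1}}-\kappa^{r'}_{j,P_j}\bigr|^2\dd\lambda
\le\frac{C(\eta_{j+1}+K_r^{-1})}{\lambda(S_j)} .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:short}
|(\partial V^{r'})_j|^2\le C(\eta_{j+1}+K_r^{-1})\,e_j^2\qquad\text{on }\{\eta_{j+1}<1\}.
\end{equation}
Conditioning on $\mathcal G_j$ and using \eqref{eq:osc},
\begin{equation}\label{eq:shortsum}
\Delta\sum_j\E\bigl[(\eta_{j+1}+K_r^{-1})e_j^2\bigr]\le C\frac\Delta{r^2}\,r^2=C\Delta .
\end{equation}
On $\{\eta_{j+1}=1\}$ we use instead $|A_j|\le Ce_j$, from \eqref{eq:near}. Combining the
two cases,
\begin{equation}\label{eq:split}
|\!|\!|\partial A|\!|\!|^2\le C\Delta+2\Delta\sum_j\E\bigl[\eta_j|A_j|^2\bigr].
\end{equation}

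\emph{Step 3 (long moves).} Let $K':=\lfloor r^2/(4C_0\Delta)\rfloor\le K_r$. For
$j\le k\le j+K'$ define
\[
\Omega_{j,k}:=\Bigl\{|P_k-P_j|\le r\wt(P_j),\ \ \sum_{j<i\le k}\eta_i\le1\Bigr\}.
\]
By \eqref{eq:move} and Markov's inequality, each of the two conditions fails with
$\mathcal G_j$-conditional probability at most $\frac14$. On $\Omega_{j,k}$ we have
$\wt(P_j)\le2\wt(P_k)$, so \eqref{eq:near} applies. As $\eta_j|A_j|^2$ is
$\mathcal G_j$-measurable,
\[
\E\bigl[\eta_j|A_j|^2\bigr]
\le2\E\bigl[\eta_j|A_j|^2\mathbf 1_{\Omega_{j,k}}\bigr]
\le C\E\bigl[\eta_j\mathbf 1_{\Omega_{j,k}}e_k^2\bigr].
\]
For fixed $k$ we have, pathwise,
\[
\sum_{j=k-K'}^k\eta_j\mathbf 1_{\Omega_{j,k}}\le2 .
\]
Indeed, the first $j$ for which $\Omega_{j,k}$ occurs contributes at most one, and all later
terms together contribute at most one. Average over $k\in\{j,\dots,j+K'\}$ and sum over
$j$:
\[
\Delta\sum_j\E\bigl[\eta_j|A_j|^2\bigr]
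\le\frac C{K'+1}\,|\!|\!|e|\!|\!|^2\le C\Delta .
\]
Thus \eqref{eq:split} gives $|\!|\!|\partial(V^r-V^{2r})|\!|\!|\le C\sqrt\Delta$, uniformly
in $r$.

\emph{Step 4 (summation).} For the coarsest scale take $r=\frac1{16}$ and $r'=\frac18$. On
$\{\eta_{j+1}<1\}$ use \eqref{eq:short} and \eqref{eq:shortsum}. On $\{\eta_{j+1}=1\}$ the
growth bound for $\phi$ gives
\[
|(\partial V^{1/8})_j|\le C\bigl(\wt(P_j)+\wt(P_{j+1})\bigr)\le C|P_{j+1}-P_j| .
\]
Only $J$ of these increments of $P$ are nonzero, and each has second moment at most
$C\Delta$. Hence $|\!|\!|\partial V^{1/8}|\!|\!|\le C\sqrt\Delta$.

Choose $k_*$ with $\sqrt\Delta\le2^{-k_*}<2\sqrt\Delta$ and write
\[
\bar V=V^{1/8}+\sum_{k=4}^{k_*}\bigl(V^{2^{-k}}-V^{2^{-k+1}}\bigr)
+\bigl(\bar V-V^{2^{-k_*}}\bigr).
\]
There are at most $C\log(1/\Delta)$ terms. The increments of each have norm at most
$C\sqrt\Delta$, the last by \eqref{eq:approx}.
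\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}\label{sub:reg}

\begin{proof}
The bound on $P$ is in Lemma~\ref{lem:local}. Let $\Pi_\Delta V$ equal $\bar V_j$ on $I_j$
for $j<J$, and zero after $t_J$. This is the orthogonal projection of $V$, in
$L^2(\dd t\otimes\mathbb P)$, onto the predictable step processes on those cells.

The process $\Pi_{2\Delta}V$ is also the projection of $\Pi_\Delta V$. Compare it with the
step process equal to $\bar V_{2j}$ on $I_{2j}\cup I_{2j+1}$. At most one cell is left over,
so
\[
\|\Pi_\Delta V-\Pi_{2\Delta}V\|_{L^2}^2
\le\Delta\sum_j\E|\bar V_{2j+1}-\bar V_{2j}|^2+C\Delta\le C\Delta\log^2(1/\Delta)
\]
by Lemma~\ref{lem:inc}. Predictable step processes are dense, so
$\Pi_{2^{-k}\Delta}V\to V$. Therefore
\[
\mathfrak R(\Delta)^{1/2}\le C\sum_{k\ge1}(2^{-k}\Delta)^{1/2}\log(2^k/\Delta)
\le C\sqrt\Delta\log(1/\Delta).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}\label{sub:avg}

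\begin{proof}
Take $\Delta=\eps$ and write $\mathfrak r:=\eps\log^2(1/\eps)$. Let $(\F'_t)$ be the
filtration generated by $\F_0$ and $M'$. The map \eqref{eq:swap} preserves each period, so
$\F'_{t_j}=\F_{t_j}$. For $\F_{t_j}$-measurable square-integrable $\zeta$ with values in
$\KK^n$ or $\KK^m$,
\begin{equation}\label{eq:same}
\int_{I_j}\zeta\Bigl(\frac{t-t_j}\eps\Bigr)M^\eps(\dd t)=\int_{I_j}\zeta\,\dd M_t .
\end{equation}
For deterministic $\zeta$ this is the definition of $M^\eps$. It extends by linearity and
the isometry.

\emph{Step 1 (an approximate solution).} Let $\bar\Theta_j:=(P_j,\bar V_j)$ and
$\bar\mu_j(\tau):=\Law(\bar\Theta_j(\tau))$. For $t=t_j+\eps\tau$ with $j<J$, set
\[
\widehat V_t:=\bar V_j(\tau),\qquad
\widehat\psi_t:=\psi\bigl(t_j,\tau,\bar\Theta_j(\tau),\bar\mu_j(\tau)\bigr),
\quad\psi\in\{b,\Sigma,f\}.
\]
Set all of these to zero after $T_\eps$. They have $(\F'_t)$-predictable versions. Define
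\[
\widehat X_t:=\xi_0+\int_0^t\widehat b\,\dd s+\int_0^t\widehat\Sigma\,M^\eps(\dd s),
\qquad
\widehat Y_t:=Y_0-\int_0^t\widehat f\,\dd s+\int_0^t\widehat V\,M^\eps(\dd s).
\]
By \eqref{eq:same}, the increments of $\widehat P:=(\widehat X,\widehat Y)$ over $I_j$ are
those of \eqref{eq:avg} with $(t,\Theta_t,\mu_t)$ replaced by
$(t_j,\bar\Theta_j,\bar\mu_j)$. Theorem~\ref{thm:reg} gives
\[
\sum_{j<J}\int_{I_j}\Bigl(\E|\Theta_t-\bar\Theta_j|^2+\WW(\mu_t,\bar\mu_j)^2\Bigr)\dd t
\le C\mathfrak r .
\]
By \eqref{eq:lip}, \eqref{eq:hol} and the isometry for $M$, it follows that
$\max_{j\le J}\E|\widehat P_{t_j}-P_j|^2\le C\mathfrak r$. Since $\E|\bar\Theta_j|^2\le C$,
both $\widehat P$ and $P$ move by at most $C\eps$ in mean square within a period. Hence
\begin{equation}\label{eq:close}
\sup_{t\le T}\Bigl(\E|\widehat P_t-P_t|^2
+\E\bigl|\widehat P_t-P_{\lfloor t/\eps\rfloor}\bigr|^2\Bigr)\le C\mathfrak r .
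\end{equation}

\emph{Step 2 (stability).} The tuple $\widehat\Theta=(\widehat X,\widehat Y,\widehat V)$
solves \eqref{eq:fast} with the forcing
\[
q^\psi_t=\widehat\psi_t-\psi\bigl(t,\tfrac t\eps,\widehat\Theta_t,\Law(\widehat\Theta_t)\bigr),
\qquad q^g=\widehat Y_T-g\bigl(\widehat X_T,\Law(\widehat X_T)\bigr).
\]
Its squared norm is at most $C\mathfrak r$. This follows from \eqref{eq:close} and
Assumption~\ref{ass:reg}, the incomplete last period contributing at most $C\eps$.

Regard \eqref{eq:fast} as a system driven by $M'$, whose coefficients do not depend on the
phase mark of $M'$. This system is admissible in the filtration $(\F'_t)$, with constants
independent of $\eps$. Both $\Theta^\eps$ and the forced tuple $\widehat\Theta$ solve it,
with integrands constant in that mark. Lemma~\ref{lem:stab} gives
$\|\Theta^\eps-\widehat\Theta\|^2\le C\mathfrak r$. Combine this with \eqref{eq:close} for
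$X$ and $Y$, and with $\mathfrak R(\eps)\le C\mathfrak r$ for $V$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[One mark becomes a continuum]\label{ex:marks}
Let $n=m=d=1$ and $G=1$, and let $E$ be one point of mass one. For $\tau\in I$ take
\[
b=-y,\qquad\sigma=-z,\qquad h=1-(1+\tau)u,\qquad f=x,\qquad g=x .
\]
Only the feedback of $U$ oscillates. The assumptions hold with
$\alpha=\beta_1=\beta_2=1$, and \eqref{eq:avg} is solved by
\[
Y=X,\qquad Z=0,\qquad U_t(\tau)=\frac1{2+\tau},\qquad
\dd X_t=-X_t\,\dd t+\int_I\frac{\widetilde N(\dd t,\dd\tau)}{2+\tau}.
\]
The jump sizes have a density on $(\frac13,\frac12]$. Averaging $h$ would instead give the
single jump size $\frac25$.

No other effective coefficients help. Consider any non-oscillating system that satisfies
the assumptions, with $n=1$ and countably many marks. By the pasting argument in
Lemma~\ref{lem:local}, $Y_t$ is a function of $X_t$ and $\bar V_j$ is a function of
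$X_{t_j}$. By Theorem~\ref{thm:reg}, $V$ is then predictable for the filtration of $X$. So
is the compensator $\dd t\,\nu(h_t\in\cdot\,)$ of the jumps of $X$, which is therefore
determined by the law of $X$. This compensator is purely atomic in the jump size, whereas
the one above has a density. The two forward processes cannot have the same law.
\end{example}

\begin{example}[Alternating two systems]
Let $(b^1,\Sigma^1,f^1)$ and $(b^2,\Sigma^2,f^2)$ be non-oscillating coefficients that
satisfy the assumptions with the same constants and terminal function. Use the first on
$[0,\frac12)$ and the second on $[\frac12,1)$. By uniqueness, the averaged integrand is
constant on each half. The limit therefore has two independent noises, each running at half
speed, and two integrands $V^1,V^2$. System $k$ acts on noise $k$ and reads
$\Law(X,Y,V^k)$, while the two drifts are averaged. Theorem~\ref{thm:avg} is in this case a
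Lie--Trotter formula with a rate for fully coupled systems.
\end{example}

\begin{example}[A dealer market with a daily cycle]
Let $\mathcal A_{\mu^U}$ be the crowding operator of \cite[Example~5.5]{FG}, namely
\[
\mathcal A_{\mu^U}(u)=\int\frac{u-u'}{(1+|u-u'|^2)^{1/2}}\,\mu^U(\dd u'),
\]
where $\mu^U$ is the $U$-marginal of $\mu$. With $n=m=d=1$, take $b=-y$,
$\sigma=\sigma_c-z$, $f=x$, a nondecreasing Lipschitz $g$, and
\[
h=h_c(\tau)-\beta(\tau)u-\vartheta(\tau)\mathcal A_{\mu^U}(u).
\]
Here $h_c:I\to L^2(\nu)$, $\beta\ge1$ and $\vartheta\ge0$ are bounded and Borel. The
operator is Lipschitz and monotone in expectation, as shown there, so
Theorem~\ref{thm:avg} applies at every crowding strength and every jump activity. In the
limit, a dealer's valuation curve is indexed by the time of day as well as by side and
size. It is compared only with rival curves at the same time of day.

This separation matters. For $g(x)=x$ the solution has $Y=X$ and the deterministic curve
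$U_t(\tau)=h_c(\tau)/(1+\beta(\tau))$, so the crowding term vanishes. It would not vanish,
in general, if it were evaluated at the pooled law $\int_I\mu_t(\tau)\,\dd\tau$.
\end{example}

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{ass:reg} and~\ref{ass:mono}, fast periodic oscillation leads to
another monotone full-tuple system, provided that the phase is added to the marks of both
noises. Example~\ref{ex:marks} shows that the mark space must be allowed to grow. The powers
in Theorems~\ref{thm:avg} and~\ref{thm:reg} are optimal. The logarithm comes from the number
of scales in Lemma~\ref{lem:inc}, and we do not know whether it is needed. Two further
problems are a random ergodic phase and common noise. In the latter case the maps $\phi_j$
become random, and the summation over scales no longer applies as it stands.

\begin{thebibliography}{99}
\bibitem{Be} C.~Bertucci, Monotone solutions for mean field games master equations: finite
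state space and optimal stopping, \emph{J. \'Ec. polytech. Math.} 8 (2021), 1099--1132.
\bibitem{BE} B.~Bouchard and R.~Elie, Discrete-time approximation of decoupled
forward--backward SDE with jumps, \emph{Stochastic Process. Appl.} 118 (2008), 53--75.
\bibitem{De} F.~Delarue, Auxiliary SDEs for homogenization of quasilinear PDEs with periodic
coefficients, \emph{Ann. Probab.} 32 (2004), 3305--3361.
\bibitem{Dj} M.~F.~Djete, Mean field games of controls: on the convergence of Nash
equilibria, arXiv:2006.12993.
\bibitem{EM} N.~El Karoui and S.~M\'el\'eard, Martingale measures and stochastic calculus,
\emph{Probab. Theory Related Fields} 84 (1990), 83--101.
\bibitem{FG} C.~Feng and C.~Garry, Well-posedness of fully coupled McKean--Vlasov FBSDEs
with jumps under full-tuple law dependence, arXiv:2608.23203.
\bibitem{FG2} C.~Feng and C.~Garry, A posteriori error estimates for fully coupled
McKean--Vlasov FBSDEs with jumps, arXiv:2611.17087.
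\bibitem{Fi} S.~Fitzpatrick, Representing monotone operators by convex functions,
\emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988), 59--65.
\bibitem{Kh} R.~Z.~Khasminskii, On the principle of averaging the It\^o's stochastic
differential equations, \emph{Kybernetika} 4 (1968), 260--279.
\bibitem{Kr} N.~V.~Krylov, On the rate of convergence of finite-difference approximations
for Bellman's equations with variable coefficients, \emph{Probab. Theory Related Fields}
117 (2000), 1--16.
\bibitem{PW} S.~Peng and Z.~Wu, Fully coupled forward-backward stochastic differential
equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999),
825--843.
\bibitem{RSZ} C.~Reisinger, W.~Stockinger and Y.~Zhang, Path regularity of coupled
McKean--Vlasov FBSDEs, arXiv:2011.06664.
\bibitem{SWY} Y.~Sheng, F.~Wu and G.~Yin, On fast-slow mean-field forward-backward
stochastic systems, arXiv:2609.28902.
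\bibitem{Zh} J.~Zhang, A numerical scheme for BSDEs, \emph{Ann. Appl. Probab.} 14 (2004),
459--488.
\bibitem{Zhou} X.~Zhou, Coupling of forward-backward stochastic differential equations on
the Wiener space, and application on regularity, arXiv:2506.10213.
\end{thebibliography}

\end{document}
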